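# A Long Window Erases the State at Every Latent Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai and Hong (2026) show that a window of observations can restore a hidden state, and that an isotropy penalty has no gradient in the transition. This paper shows that the two ingredients work against each other once the stop-gradient is removed. Let any measurable encoder map a window of length $L$ to an isotropic latent of width $d$, trained with a linear one-step predictor. For every stationary process with continuous observation noise, an encoder within $\epsilon$ of the optimal loss has residual variance at most $\epsilon+25/L$ in every direction. A linear probe then explains at most a fraction $\tau^2(\epsilon+25/L)$ of any variable with memory time $\tau$. The bound does not depend on $d$, and it also holds when the latent must be exactly Gaussian. Under mixing, the optimal loss per coordinate is $(\pi^2+o(1))/L^2$, whatever the dynamics and the width. For whitened encoders of a mixing Markov chain, minimizers retain a fraction $O(\min(d,L)/L^3)$ of the state. A scalar autoregression attains this rate for all $d$ up to a constant multiple of $L$, so its best width retains $\Theta(L^{-2})$.

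## 1 Introduction

A single frame is often not a state, and the usual repair is to read a window. Wang, Cai and Hong (2026, Theorem 5) prove that two frames determine a hidden rotation. They credit a causal window with supplying the state, and isotropy with fixing the marginal. Their experiments test the two separately. The window predicts a fixed observation, and the isotropic encoder reads one frame under a stop-gradient.

This paper puts the two together and, as LeJEPA does, lets isotropy replace the stop-gradient. The latent and the loss are

$$
z_t=h(y_{t-L+1},\dots,y_t)\in\mathbb R^d,\qquad R_1=\min_A \mathbb E|z_{t+1}-Az_t|^2,\qquad \operatorname{Cov}(z_t)=I. \tag{1}
$$

Consecutive windows overlap, so a smooth average of pure noise is very predictable. Its loss is about $\pi^2/L^2$ per coordinate. The true state receives a fresh innovation at every step, and at fixed width it cannot compete.

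One would expect width to cure this. For $d\ge L^2$, the loss of the smoothed noise exceeds the cost of storing a state coordinate. A delay line even stores $L$ frames while paying for one innovation, and stored frames may help to predict other coordinates. Comparing total losses therefore says nothing about wide encoders.

Width is not a cure. The contributions are as follows.

1. **A lower bound at every width** (Theorem 3). If a linear probe explains a fraction $\gamma$ of a variable with memory time $\tau$, the loss exceeds the optimum by at least $\gamma/\tau^2-25/L$.
2. **A universal optimum** (Theorem 5). The optimal loss per coordinate is asymptotic to $\pi^2/L^2$, uniformly in $d$.
3. **The sharp rate** (Theorems 7 and 8). Minimizers retain $O(\min(d,L)/L^3)$ of a Markov state, and an autoregression attains this for $d\le cL$.

The main tool is an exchange. It removes the loss of any one latent direction by blending in smoothed noise along the orbit of that direction. The cost is at most $25/L$ in every dimension.

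## 2 Related work

**Isotropic latent prediction.** LeJEPA replaces the stop-gradient with a Gaussian regularizer (Balestriero and LeCun, 2025), and LeNEPA uses that regularizer for time series (Chemeris et al., 2026). Klindt et al. (2026) prove that optimal alignment recovers a Gaussian state linearly when the encoder reads one frame.

**Failures at the optimum.** Sobal et al. (2022) observe that a slow background can displace the state. The closest theorems are those of Xu (2026) and Chen (2026), who construct data on which every optimum keeps a nuisance or loses a task. Chen allows arbitrary predictors and decoders, but needs a background more persistent than the task. Ren et al. (2026) and Levy et al. (2026) trace lost content to competition for a limited latent. The result here concerns linear predictors and probes. It needs no slow background and no shortage of coordinates, and it covers every noisy stationary process and every target of finite memory time.

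**Slow features.** The danger of smoothing is old. Wiskott and Sejnowski (2002) require instantaneous features in order to exclude low-pass filters. Konen and Koch (2009) find that slow feature analysis can return signals slower than the driving force. The sine taper and the constant $\cos(\pi/(L+1))$ are Fejér's (1916), with an operator version by Haagerup and de la Harpe (1992). The additions here are the control of every direction at every width and the sharp probe rate.

**Techniques.** The exchange adapts Berg's (1975) gradual rotation of orbits and the IMS localization formula for Schrödinger operators. Theorem 7 follows the idea of Lyapunov's inequality for second-order equations. The filters in Theorem 8 come from the unitary dilations behind the Poncelet property of numerical ranges (Gau and Wu, 1998).

## 3 What a long window keeps

### 3.1 Setup

Let $(y_t)_{t\in\mathbb Z}$ be strictly stationary, with $\mathcal F_t=\sigma(y_s:s\le t)$. The following assumption is in force throughout.

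**(N)** There is a measurable $u$ such that $u(y_0)$ is uniform on $[0,1]$ and each block $(u(y_0),\dots,u(y_n))$ has a Lebesgue density.

It suffices that some real feature of $y_t$ has block densities. Its block laws are then absolutely continuous with respect to the products of their marginals, and composing with its distribution function gives $u$. A coordinate with additive i.i.d. Gaussian noise is such a feature.

An *encoder* is a measurable function of the window, as in (1). It is *white* if $z_t$ has mean zero and covariance $I$, and *Gaussian* if $z_t\sim\mathcal N(0,I)$. Fix either class and let $R^\star$ be the infimum of $R_1$ over it. An *$\epsilon$-minimizer* has $R_1\le R^\star+\epsilon$.

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm. The fitted transition, the residual and its covariance are

$$
A=\mathbb E[z_1z_0^\top],\qquad r_t=z_t-Az_{t-1},\qquad \Sigma=I-AA^\top .
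$$

Take a polar decomposition $A=(I-D)U$, with $U$ orthogonal and $0\preceq D\preceq I$. With $\psi(x)=1-(1-x)_+^2$,

$$
\Sigma=\psi(D)=2D-D^2,\qquad R_1=\operatorname{tr}\psi(D),\qquad \mathbb E|z_1-Uz_0|^2=2\operatorname{tr}D. \tag{2}
$$

A *target* is any random variable $\eta$ with mean zero and variance one. It may be a hidden coordinate or a function of the future. Put

$$
\mathsf P(\eta)=|\mathbb E[\eta z_0]|^2,\qquad \tau_j(\eta)=\|\mathbb E[\eta\mid\mathcal F_{-j}]\|_2,\qquad \tau(\eta)=\sum_{j\ge0}\tau_j(\eta).
$$

Thus $\mathsf P(\eta)$ is the fraction of variance explained by the best linear probe. Call $\tau(\eta)$ the *memory time*.

Two classical facts are used.

- **Fejér's inequality.** For real $b_0,\dots,b_{n-1}$, one has $\sum b_jb_{j+1}\le\cos\frac{\pi}{n+1}\sum b_j^2$. Equivalently, after padding with zeros, $\sum(b_j-b_{j-1})^2\ge4\sin^2\frac{\pi}{2n+2}\sum b_j^2$.
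- **The Fan–Hoffman (1955) inequality.** The $j$th largest eigenvalue of $\operatorname{sym}M=(M+M^\top)/2$ is at most the $j$th largest singular value of $M$.

Set $\theta=\pi/(L+1)$ and $w_j=\sqrt{2/(L+1)}\,\sin((j+1)\theta)$ for $0\le j<L$. Then $\sum w_j^2=1$ and $\sum w_jw_{j+1}=\cos\theta$.

Under (N), an encoder can extract fresh noise from the fine digits of its input.

**Lemma 1 (Noise is free).** *Let $z$ be a white encoder, and let $g_t$ be i.i.d. $\mathcal N(0,I_d)$, independent of $y$. Suppose that $\tilde z_t=Xz_t+\sum_{j=0}^{L-1}Y_jg_{t-j}$ has covariance $I$, for fixed matrices $X,Y_j$. Then there are encoders with exactly the marginal law of $\tilde z_0$ whose fitted transitions converge to $\mathbb E[\tilde z_1\tilde z_0^\top]$.*

The proof is in Appendix A.1. If $z$ is Gaussian, so is $\tilde z_0$. In both classes, therefore, $R^\star$ is at most the loss of $\tilde z$. The choice $X=0$, $Y_j=w_jI$ gives

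$$
R^\star\le d\sin^2\theta. \tag{3}
$$

### 3.2 Every direction becomes predictable

**Lemma 2 (Exchange).** *Take an encoder in either class and a unit vector $v$, and let $Q=I-vv^\top$. Then*

$$
R^\star\le\operatorname{tr}\psi(QDQ)+25/L .
$$

*Proof.* **Layers along the orbit.** For $k\ge0$, let $V_k=\operatorname{span}\{U^jv:-k-1\le j\le k\}$. Let $P_0$ be the orthogonal projection onto $V_0$. For $1\le k\le L$, let $P_k$ project onto $V_k\ominus V_{k-1}$, and let $P_{L+1}$ project onto $V_L^\perp$. These projections sum to $I$, and all but the last have rank at most two.

Since $U^{\pm1}V_k\subset V_{k+1}$, we have $P_kUP_l=0$ for $|k-l|\ge2$. For either sign, $V_k+U^{\pm1}V_k$ has dimension at most $\dim V_k+1$. Hence the blocks $P_kUP_l$ with $|k-l|=1$ have rank at most one, and so Frobenius norm at most one.

Define

$$
X=\sum_{k=0}^{L+1}\sin\tfrac{k\theta}{2}\,P_k,\qquad Y=\sum_{k=0}^{L+1}\cos\tfrac{k\theta}{2}\,P_k,\qquad X'=UXU^\top,\qquad Y'=UYU^\top .
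$$

Then $X^2+Y^2=I$. The coefficient of $P_{L+1}$ in $Y$ is zero, so $\operatorname{tr}Y^2\le2(L+1)$. Expanding $XU-UX$ and $YU-UY$ in blocks gives

$$
\|X-X'\|_F^2+\|Y-Y'\|_F^2=\sum_{k,l}|e^{ik\theta/2}-e^{il\theta/2}|^2\,\|P_kUP_l\|_F^2\le\frac{(L+1)\theta^2}{2}. \tag{4}
$$

**The competitor.** Let $n_t=\sum_jw_jU^jg_{t-j}$ and $c=\cos\theta$. Then $n_t\sim\mathcal N(0,I)$ and $\mathbb E[n_1n_0^\top]=cU$. The process $\tilde z_t=Xz_t+Yn_t$ has the form in Lemma 1, with transition $\tilde A=XAX+cYUY$. Therefore

$$
I-\operatorname{sym}(\tilde AU^\top)=Z+\operatorname{sym}(XDX'),\qquad Z=I-\operatorname{sym}(XX'+cYY').
$$

From $X^2+Y^2=X'^2+Y'^2=I$,

$$
2Z=(X-X')^2+c(Y-Y')^2+(1-c)(Y^2+Y'^2)\succeq0 .
$$

By (4) and $2(1-c)\le\theta^2$, we get $2\operatorname{tr}Z\le\frac52(L+1)\theta^2\le25/L$.

**The comparison.** Put $\bar X=(X+X')/2$. Then

$$
\operatorname{sym}(XDX')=\bar XD\bar X-\tfrac14(X-X')D(X-X')\preceq\bar XD\bar X .
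$$

Let $\tilde D$ come from the polar decomposition of $\tilde A$. By the Fan–Hoffman inequality, its ordered eigenvalues are at most those of $Z+\bar XD\bar X$. Adding $Z\succeq0$ lowers no eigenvalue, and raises their sum by $\operatorname{tr}Z$. The function $\psi$ is nondecreasing and $2$-Lipschitz on $[0,\infty)$, so

$$
R^\star\le\operatorname{tr}\psi(\tilde D)\le\operatorname{tr}\psi(\bar XD\bar X)+2\operatorname{tr}Z .
$$

Finally, $X$ annihilates both $v$ and $U^{-1}v$, so $\bar Xv=0$ and $\bar XD\bar X=\bar X(QDQ)\bar X$. Since $\|\bar X\|\le1$, the ordered eigenvalues of this matrix are at most those of $QDQ$. ∎

**Theorem 3 (No width keeps the state).** *For all $d$ and $L$, every white or Gaussian $\epsilon$-minimizer satisfies*

$$
\|\Sigma\|\le\epsilon+\frac{25}{L},\qquad\text{and}\qquad \mathsf P(\eta)\le\tau(\eta)^2\Big(\epsilon+\frac{25}{L}\Big)\quad\text{for every target }\eta .
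$$

*Proof.* Apply Lemma 2 to a top eigenvector of $D$. By (2), $\operatorname{tr}\psi(QDQ)=R_1-\|\Sigma\|$, which gives the first bound.

For the second, unroll the fitted recursion:

$$
z_0=\sum_{j<m}A^jr_{-j}+A^mz_{-m}. \tag{5}
$$

The residual $r_{-j}$ is $\mathcal F_{-j}$-measurable with covariance $\Sigma$, so $|\mathbb E[\eta r_{-j}]|\le\tau_j(\eta)\|\Sigma\|^{1/2}$. Likewise $|\mathbb E[\eta z_{-m}]|\le\tau_m(\eta)$. If $\tau(\eta)<\infty$, use $\|A\|\le1$ and let $m\to\infty$ to obtain

$$
\mathsf P(\eta)\le\tau(\eta)^2\|\Sigma\|. \tag{6}
$$

If $\tau(\eta)=\infty$, there is nothing to prove. ∎

A finite penalty weight only changes the constant.

**Corollary 4 (Finite penalty).** *Let $\lambda>0$, and minimize $\mathbb E|z_1-Az_0|^2+\lambda\|\operatorname{Cov}(z_0)-I\|_F^2$ over centered encoders and matrices $A$. Every $\epsilon$-minimizer obeys the probe bound of Theorem 3 multiplied by $\max(2,1/\lambda)$.*

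The proof is in Appendix A.2. This is the objective of Wang, Cai and Hong (2026, Theorem 6), with a window encoder and without the stop-gradient.

### 3.3 The optimal loss does not see the dynamics

Let $\rho(k)$ be the supremum of correlations between square-integrable functions of $(y_s)_{s\le0}$ and of $(y_s)_{s\ge k}$.

**Theorem 5 (Universal optimum).** *If $\rho(k)\to0$, then in both classes*

$$
\lim_{L\to\infty}\ \sup_{d\ge1}\Big|\frac{L^2R^\star}{d}-\pi^2\Big|=0 .
$$

*Proof.* The upper bound is (3). For the lower bound, take any $\epsilon$-minimizer with $\epsilon\le1/L$. Theorem 3 gives $\|D\|\le26/L$. By (2),

$$
R_1\ge(1-13/L)\,\mathbb E|z_1-Uz_0|^2 .
$$

Let $\Delta_s=\mathbb E[\,\cdot\mid\mathcal F_s]-\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$ and $b_j=\|\Delta_{-j}z_0\|_2/\sqrt d$, so that $b_{-1}=0$. The $\Delta_s$ are mutually orthogonal projections. Stationarity and the triangle inequality give

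$$
\mathbb E|z_1-Uz_0|^2\ge\sum_{j\ge0}\|\Delta_{1-j}(z_1-Uz_0)\|_2^2\ge d\sum_{j\ge0}(b_j-b_{j-1})^2=:dS^2 .
$$

Fix $\kappa>0$, and put $k=\lceil\kappa L\rceil$ and $n=L+k$. Mixing gives $\|\mathbb E[z_0\mid\mathcal F_{-n}]\|_2^2\le d\rho(k)^2$. Thus $\sum_{j<n}b_j^2\ge1-\rho(k)^2$ and $\sum_{j\ge n}b_j^2\le\rho(k)^2$.

Let $\chi_j$ equal $1$ for $j\le n$, fall linearly to $0$ at $n+k$, and vanish afterwards. The successive differences of $(\chi_jb_j)$ have $\ell^2$ norm at most $S+\rho(k)/k$. Fejér's inequality yields

$$
S+\frac{\rho(k)}{k}\ge2\sin\frac{\pi}{2(L+2k+1)}\,\sqrt{1-\rho(k)^2}.
$$

Hence $\liminf LS\ge\pi/(1+2\kappa)$, uniformly in $d$ and in the encoder. Let $\kappa\to0$. ∎

Wang, Cai and Hong recommend comparing the open-loop error $R_K=\mathbb E|z_K-A^Kz_0|^2$ with their *residual bill* $B_K=\operatorname{tr}\sum_{j<K}A^j\Sigma(A^j)^\top$. Optimal window encoders fail that comparison.

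**Corollary 6 (The bill is missed).** *If $\epsilon\le d/L^2$, every $\epsilon$-minimizer has*

$$
B_{2L}\le22d/L,\qquad R_{2L}\ge2d\,\big(1-11/L-\rho(L)\big).
$$

*Proof.* We have $B_K\le KR_1$, and (3) gives the first bound. The bill telescopes to $d-\|A^K\|_F^2$, so $R_K=2d-B_K-2\mathbb E\langle z_K,A^Kz_0\rangle$. At $K=2L$, the last expectation is at most $d\rho(L)$. ∎

Under mixing, the bill per coordinate tends to zero. The rollout meanwhile becomes twice as bad as predicting zero.

### 3.4 Markov observations

For a Markov chain, the state is the newest frame. Let $\mathsf P_{\max}$ be the supremum of $\mathsf P(\eta)$ over targets that are functions of $y_0$. By the Markov property, admitting functions of the future leaves it unchanged. The next result is stated for minimizing sequences, so it needs no existence theorem and covers any exact minimizer.

**Theorem 7 (Rate).** *Let $(y_t)$ be Markov with $\rho(1)\le a<1$. There is $C_a$, depending only on $a$, such that for all $d$ and $L$, every sequence of white encoders with $R_1\to R^\star$ satisfies*

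$$
\limsup\mathsf P_{\max}\le C_a\frac{\min(d,L)}{L^3}.
$$

*Proof.* Since $\mathsf P_{\max}\le1$, we may assume that $L$ is large in terms of $a$. Below, $C$ denotes absolute constants.

Let $\alpha$ and $\beta$ be the upper limits, along the sequence, of $\mathsf P_{\max}^{1/2}$ and of $\sup_\eta|\mathbb E[\eta r_0]|$. The supremum is over targets $\eta=\varphi(y_0)$. For such a target, $\mathbb E[\eta\mid\mathcal F_{-j}]$ is a centered function of $y_{-j}$ with norm at most $a^j$. So (5) gives

$$
\alpha\le\beta/(1-a). \tag{7}
$$

Choose a subsequence and targets that realize $\beta$, and write $\eta_t=\varphi(y_t)$. Pass to a further subsequence along which $A$, $\mathbb E[\eta_0\eta_1]$ and $f_j=\mathbb E[\eta_0z_j]$, for $-1\le j\le L$, all converge. From now on $A$, $\Sigma$ and $f_j$ denote the limits. Put $p_j=f_j-Af_{j-1}$, so that $|p_0|=\beta$ and $|f_0|\le\alpha$. Theorem 3 gives $\|\Sigma\|\le25/L$. Hence $A$ is invertible and

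$$
\|A^{-j}\|\le C\qquad(0\le j\le L). \tag{8}
$$

**Two optimality conditions.** Suppose a latent has covariance $H$ and lag-one covariance $B$. After whitening, its loss is $d-\operatorname{tr}(H^{-1}BH^{-1}B^\top)$. At $(H,B)=(I,A)$, this has derivative

$$
\operatorname{tr}\big(\dot H(AA^\top+A^\top A)\big)-2\operatorname{tr}(\dot BA^\top). \tag{9}
$$

For each perturbation below and small $s$, the loss is at least $R^\star$ and is continuous in the moments just listed. Its limit is therefore minimized at $s=0$.

First add $se\,\eta_{t-j}$ to $z_t$, where $e\in\mathbb R^d$, $0\le j<L$, and $s$ has either sign. Then $\dot H=ef_j^\top+f_je^\top$ and $\dot B=ef_{j-1}^\top+f_{j+1}e^\top$. Setting (9) to zero gives $Af_{j-1}+A^\top f_{j+1}=(AA^\top+A^\top A)f_j$, or

$$
p_j-A^\top p_{j+1}=\Sigma f_j\qquad(0\le j<L). \tag{10}
$$

Next add $\sqrt s\sum_{j=0}^{L-1}x_jg_{t-j,1}$, where $s\ge0$ and $x_j\in\mathbb R^d$. Lemma 1 permits this. Now $\dot H=\sum x_jx_j^\top$ and $\dot B=\sum x_{j+1}x_j^\top$, with $x_{-1}=x_L=0$. Nonnegativity of (9) reads

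$$
\sum_jx_j^\top\Sigma x_j\le\sum_{j=0}^L|x_j-Ax_{j-1}|^2. \tag{11}
$$

**The residual along an orbit.** Let $q=\lfloor L/4\rfloor$. Let $\chi_j$ rise linearly from $0$ to $1$ on $[0,q]$, equal $1$ on $[q,2q]$, fall to $0$ at $3q$, and vanish afterwards. For a unit vector $v$, take $x_j=\chi_jA^{j-q}v$ in (11). By (8), the right side is at most $C/L$. With $T_j=(A^j)^\top\Sigma A^j\succeq0$, this shows that

$$
\sum_{j=0}^qT_j\preceq\frac CL\,I. \tag{12}
$$

**Nearly linear growth.** Put $\xi_j=A^{-j}f_j$, $\mu_j=(A^j)^\top p_j$ and $G_j=A^{-j}(A^{-j})^\top$. Then $I\preceq G_j\preceq CI$. The definition of $p_j$ and (10) become

$$
\xi_j-\xi_{j-1}=G_j\mu_j,\qquad \mu_j-\mu_{j+1}=T_j\xi_j .
$$

Fix $1\le\ell\le q$ and let $M=\max_{0\le j\le\ell}|\mu_j|$. Every partial sum of $T_0,\dots,T_q$ has norm at most $C/L$, by (12). Summation by parts gives, for $j\le\ell$,

$$
|\mu_0-\mu_j|=\Big|\sum_{i<j}T_i\xi_i\Big|\le\frac CL\big(|f_0|+\ell M\big).
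$$

Also $\xi_\ell-\xi_0=\big(\sum_{j=1}^\ell G_j\big)\mu_0+\sum_{j=1}^\ell G_j(\mu_j-\mu_0)$, and $\sum_{j=1}^\ell G_j\succeq\ell I$. Together these give

$$
M\le\frac{|\xi_\ell-\xi_0|}{\ell}+\frac CL\big(|f_0|+\ell M\big).
$$

For a small absolute $\kappa>0$ and $\kappa L\le\ell\le2\kappa L$, the term in $M$ on the right can be absorbed. Since $|\mu_0|=\beta$, (8) yields

$$
\beta\le\frac CL\big(\alpha+|f_\ell|\big). \tag{13}
$$

**Choosing $\ell$.** The covariance matrix of $\eta_0,\dots,\eta_{-L}$ has entries bounded by $a^{|i-j|}$, so its norm is at most $(1+a)/(1-a)$. Bessel's inequality for each coordinate of $z_0$ gives $\sum_{j=0}^L|f_j|^2\le d(1+a)/(1-a)$. Whiteness gives $|f_j|\le1$. Hence some admissible $\ell$ has $|f_\ell|^2\le C_a\min(1,d/L)$. Substitute this into (13), apply (7), and absorb the term in $\alpha$. ∎

## 4 Examples

The examples are stationary versions of two processes used by Wang, Cai and Hong. They are solved analytically.

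### 4.1 Autoregression, where the rate is attained

Let $y_{t+1}=ay_t+\sqrt{1-a^2}\,\varepsilon_{t+1}$, with standard Gaussian innovations and $0<a<1$. Here $\rho(1)=a$, and the newest frame is a sufficient state.

**Theorem 8 (Sharpness).** *There is $c_a>0$ such that, for $1\le d\le c_aL$, every sequence of white encoders with $R_1\to R^\star$ satisfies $\liminf\mathsf P_{\max}\ge c_ad/L^3$.*

*Proof.* Taking $c_a$ small forces $L$ to be large.

**Linear filters beat noise.** On $\operatorname{span}(y_0,\dots,y_L)$, define a linear map $O$ by

$$
Oy_j=y_{j+1}\quad(j<L),\qquad O(y_L-ay_{L-1})=-(y_0-ay_1).
$$

The vector $y_L-ay_{L-1}$ is orthogonal to $W=\operatorname{span}(y_0,\dots,y_{L-1})$. The vector $y_0-ay_1$ has the same norm and is orthogonal to $OW$. So $O$ is orthogonal. Since $y_0$ is cyclic, the characteristic polynomial is $x^L(x-a)+1-ax$. The eigenvalues are thus the points $e^{i\omega}$ at which

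$$
\phi(\omega)=L\omega+\int_0^\omega\frac{1-a^2}{|1-ae^{is}|^2}\,ds
$$

is an odd multiple of $\pi$.

Take the $2d$ such angles with $|\phi|\le(2d-1)\pi$, and split them into consecutive pairs. They lie in $|\omega|\le2\pi c_a$, where $\phi'\ge L+1+a$ if $c_a$ is small. The angles of a pair therefore differ by at most $2\pi/(L+1+a)$.

The complexification of $W$ is a hyperplane that contains no eigenvector of $O$, because $O$ acts on it by shifting time. So each pair's eigenplane meets it in exactly one line, spanned by a unit vector $\zeta_k$. These $d$ lines are orthogonal, and conjugation permutes them. Their span has a real orthonormal basis, which is a white linear encoder.

In the basis $(\zeta_k)$, the compression of the time shift is diagonal. Each entry is a convex combination of the two eigenvalues of a pair, so its modulus is at least $\cos(\pi/(L+1+a))$. Hence

$$
R^\star\le d\sin^2\frac{\pi}{L+1+a}\le d\sin^2\theta-\frac{ad}{L^3}. \tag{14}
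$$

**Beating noise requires the state.** Take any white encoder. Let $\mathcal G_s=\sigma(y_t:t\ge s)$ and $\nabla_s=\mathbb E[\,\cdot\mid\mathcal G_s]-\mathbb E[\,\cdot\mid\mathcal G_{s+1}]$. With $F(y_0)=\mathbb E[z_0\mid y_0]$, the Markov property gives the orthogonal decomposition

$$
z_0=F(y_0)+\sum_{j=1}^{L-1}\nabla_{-j}z_0 .
$$

Let $b_0,\dots,b_{L-1}$ be the $L^2$ norms of these terms, so that $\sum b_j^2=d$. Decompose $z_1$ in the same way. Orthogonality gives

$$
\mathbb E\langle z_1,Uz_0\rangle=\mathbb E\langle F(y_1),UF(y_0)\rangle+\mathbb E\langle\nabla_0z_1,UF(y_0)\rangle+\sum_{j=1}^{L-2}\mathbb E\langle\nabla_{-j}z_1,U\nabla_{-j}z_0\rangle .
$$

The terms after the first sum to at most $\sum b_jb_{j+1}\le d\cos\theta$. For the first, expand $F$ in orthonormal Hermite polynomials. Its coefficients $F_k$ satisfy $F_0=0$ and $|F_k|^2\le\mathsf P_{\max}$. By Mehler's formula, the first term equals $\sum_{k\ge1}a^k\langle F_k,UF_k\rangle\le\frac a{1-a}\mathsf P_{\max}$.

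By (2), $\operatorname{tr}D\le R_1$, so $2\operatorname{tr}D=R_1+\operatorname{tr}D^2\le R_1+R_1^2$. Since $\mathbb E\langle z_1,Uz_0\rangle=d-\operatorname{tr}D$ and $2(1-\cos\theta)\ge\sin^2\theta$,

$$
\frac{2a}{1-a}\,\mathsf P_{\max}\ge d\sin^2\theta-R_1-R_1^2 .
$$

Along a minimizing sequence, (14) bounds the limit of the right side below by $ad/L^3-\pi^4d^2/L^4$. This is at least $ad/(2L^3)$ when $c_a$ is small. ∎

The retained fraction thus grows in proportion to the width until $d$ is of order $L$. It is then of order $L^{-2}$, and by Theorem 7 no larger width improves that order.

### 4.2 Hidden rotation, where the window was the repair

Let $s_{t+1}=aJs_t+\nu_{t+1}$ be stationary, with $J$ a planar rotation, $0<a<1$, and isotropic Gaussian innovations. Observe the first coordinate with independent Gaussian noise. Every standardized linear functional $\eta$ of $s_0$ has $\tau_j(\eta)\le a^j$. Theorem 3 gives, at every width,

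$$
\mathsf P(\eta)\le\frac{\epsilon+25/L}{(1-a)^2}.
$$

As $L$ grows, the best linear estimate from the raw window improves toward the Kalman filter. The best linear estimate from an optimal latent of that same window tends to zero.

## 5 Discussion

The mechanism needs a learned target that overlaps its context. The theorems do not cover designs whose target is a single frame or a disjoint patch. Nor do they cover stop-gradient training. On the autoregression, $z_t=y_t$ has a next-step residual independent of the whole window, so it is a fixed point of that training for every $L$. Replacing the stop-gradient with isotropy is therefore not a neutral change.

Lemma 1 uses irregular encoders, but the effect is not confined to them. On the autoregression, linear filters already achieve (14). By (6), every white encoder that matches their loss loses the state as $L\to\infty$ at fixed width.

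Two restrictions in Theorem 3 are needed. First, $\epsilon$ measures the total loss and not the loss per coordinate. A white encoder can exchange one coordinate for the state at a cost of at most $2$, since only one row and one column of $A$ change. Second, the probe must be restricted. An arbitrarily small perturbation can write the window into the low-order digits of the latent (compare Chen, 2026).

Uniformity in the width is proved only for linear predictors. At fixed width, the conclusion extends to $\Lambda$-Lipschitz predictors $f$ with $\Lambda\ge1$. An $\epsilon$-minimizer then has loss $R\le d\pi^2/L^2+\epsilon$, and $\|z_0-f^{(m)}(z_{-m})\|_2\le m\Lambda^m\sqrt R$. Hence $\mathsf P(\eta)^{1/2}\le\tau_m(\eta)+m\Lambda^m\sqrt R$ for every $m$.

The constants are not tuned, and the bounds say nothing about a window of length eight. Whether the faster rate of Theorem 7 survives the exact Gaussian constraint is left open.

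## 6 Conclusion

A window can contain the state while the optimal isotropic latent of that window hides it from every linear probe. Without a stop-gradient, this happens on long windows for every noisy stationary process whose state has finite memory time, and at every width. On a scalar autoregression, the best width retains a fraction of order $L^{-2}$. The window repair of Wang, Cai and Hong therefore does not extend from fixed targets to learned targets on long overlapping windows.

## References

- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. 2025.
- I. D. Berg. On approximation of normal operators by weighted shifts. *Michigan Math. J.*, 1975.
- A. Chemeris, M. Jin and R. Balestriero. LeNEPA: No-augmentation next-latent prediction for time-series representation learning. arXiv:2607.00958, 2026.
- T. Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.
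- K. Fan and A. J. Hoffman. Some metric inequalities in the space of matrices. *Proc. Amer. Math. Soc.*, 1955.
- L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.*, 1916.
- H.-L. Gau and P. Y. Wu. Numerical range of $S(\phi)$. *Linear and Multilinear Algebra*, 1998.
- U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.*, 1992.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- W. Konen and P. Koch. How slow is slow? SFA detects signals that are slower than the driving force. arXiv:0911.4397, 2009.
- M. Levy, A. Lidayan and Y. Goldberg. Predictive closure: A set-level characterization of JEPA's feature selection. arXiv:2610.27364, 2026.
- M. Ren, Y. Wang, C. Hoang, Y. Kuang and Y. LeCun. The content–geometry tradeoff in world models. arXiv:2611.35007, 2026.
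- V. Sobal et al. Joint embedding predictive architectures focus on slow features. 2022.
- S. Wang, Z. Cai and Y. Hong. One-step next-latent prediction is not a world model. arXiv:2609.36227, 2026.
- L. Wiskott and T. Sejnowski. Slow feature analysis: Unsupervised learning of invariances. *Neural Computation*, 2002.
- A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

## Appendix A: Proof details

### A.1 Noise from fractional parts

This proves Lemma 1 by Poincaré's method of arbitrary functions. Let $u_t=u(y_t)$, let $\{\cdot\}$ denote the fractional part, and let $\Phi$ be the normal distribution function. For positive integers $N$, put

$$
g^N_{t,l}=\Phi^{-1}(\{N^lu_t\}),\qquad 1\le l\le d .
$$

Each entry is exactly standard normal. Let $(k_{t,l})$ be a nonzero integer array indexed by $-L<t\le1$. The frequency vector $(\sum_lk_{t,l}N^l)_t$ tends to infinity. By (N) and the Riemann–Lebesgue lemma,

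$$
\mathbb E\Big[V\exp\Big(2\pi i\sum_{t,l}k_{t,l}N^lu_t\Big)\Big]\to0
$$

for every bounded random variable $V$. Take $V$ to be a character of $(z_0,z_1)$. It follows that the fractional parts converge in law, jointly with $(z_0,z_1)$, to i.i.d. uniform variables independent of $(z_0,z_1)$.

The process $\zeta^N_t=Xz_t+\sum_jY_jg^N_{t-j}$ is a function of the window, and $(\zeta_0^N,\zeta_1^N)$ converges in law to $(\tilde z_0,\tilde z_1)$. Its squared norms are uniformly integrable, since $z_t$ and each entry of $g^N$ have fixed laws. So the lag-one covariance converges. The law of $\zeta_0^N$ also converges to that of $\tilde z_0$ in quadratic Wasserstein distance.

It remains to make the marginal exact. Approximate $\zeta_0^N$ within $1/N$ in $L^2$ by a finitely valued window function, and couple its law optimally with that of $\tilde z_0$. By (N), the law of the window is atomless. On each level set, a measurable function of the window can therefore realize the corresponding conditional law of the coupling. The resulting encoder has exactly the law of $\tilde z_0$, and its $L^2$ distance from $\zeta_0^N$ tends to zero. By stationarity, its lag-one covariance has the same limit. ∎

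### A.2 The finite penalty

This proves Corollary 4. Write a centered encoder as $z=H^{1/2}\bar z$, where $H=\operatorname{Cov}(z_0)$ and $\bar z$ is white. If $H$ is singular, complete $\bar z$ with further centered orthonormal window functions. Let $\Sigma$ and $D$ belong to $\bar z$. The penalized loss is at least

$$
\operatorname{tr}(H\Sigma)+\lambda\|H-I\|_F^2,
$$

with equality for invertible $H$ and the best transition. In an eigenbasis of $\Sigma$, the infimum over $H$ is seen to be $\operatorname{tr}q(\Sigma)$, where

$$
q(s)=\min_{t\ge0}\{ts+\lambda(t-1)^2\}=\begin{cases}s-s^2/(4\lambda),&s\le2\lambda,\\ \lambda,&s>2\lambda.\end{cases}
$$

Invertible matrices approach this infimum. So if $z$ is an $\epsilon$-minimizer of the penalized loss, then $\bar z$ is an $\epsilon$-minimizer of $\operatorname{tr}(q\circ\psi)(D)$ among white encoders.

Lemma 2 and the first step of Theorem 3 use only that $\psi$ is nondecreasing, is $2$-Lipschitz, and vanishes at zero. The function $q\circ\psi$ has the same properties, so $q(\|\Sigma\|)\le\epsilon+25/L$. On $[0,1]$, one has $q(s)\ge s\min(1/2,\lambda)$. Every linear probe of $z$ is a linear probe of $\bar z$, and (6) completes the proof. ∎
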